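# A Short Convergence Proof for Spectrum Truncation Power Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectrum truncation power iteration (STPower) estimates a low-rank matrix in agnostic matrix phase retrieval (AMPR) by alternating a power step with a truncated singular value decomposition (SVD). The main theorem of Liu, Lu, Zhao, and Wang states that its error decreases linearly to a level set by a rank-restricted norm of the noise. We prove this theorem, with the same constants, from two elementary inequalities and one induction. The iterates are compared directly with the true matrix, so no eigenvalue or eigenvector perturbation theory is needed. The proof cites no thresholding bound and does not use the original non-degeneracy assumption.**

***Index Terms*—Spectrum truncation power iteration, agnostic matrix phase retrieval, low-rank eigenvalue problem, hard thresholding**

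## I. Introduction

In agnostic matrix phase retrieval, one observes independent pairs $(y_i,\mathbf X_i)$ from the model

$$y=f(\langle \mathbf M^*,\mathbf X\rangle,\epsilon),\qquad \operatorname{rank}(\mathbf M^*)=r^*,\qquad \|\mathbf M^*\|_F=1, \tag{I.1}$$

and estimates $\mathbf M^*\in\mathbb R^{d_1\times d_2}$ without knowing the link function $f$. Liu, Lu, Zhao, and Wang [1] reduce this task to a rank-restricted eigenvalue problem, which they solve by STPower. This paper gives a short proof of their convergence theorem [1, Theorem III.2].

### A. Motivation

At every iteration, the argument in [1] restricts the noisy operator and introduces the leading eigenvector of that restriction. It estimates the spectral gap of the restriction, locates the eigenvector, proves contraction toward it, and transfers the estimate back to $\mathbf M^*$. Truncation is handled through von Neumann's trace inequality and a cited lemma on sparse vectors.

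Three steps of that argument also need repair:

- Equation (A.21) of [1] passes to a principal submatrix indexed by basis columns, although a low-rank matrix need not vanish outside those columns.
- Equation (A.26) of [1] does not apply the truncation factor to the additive error.
- Equation (A.29) of [1] treats the truncated matrix as having unit norm.

A direct argument avoids the auxiliary eigenvector and confirms that the stated constants are nevertheless correct.

### B. Related Work

The route through a restricted eigenvector comes from Yuan and Zhang's analysis of the sparse truncated power method [2]. Balasubramanian, Chen, Fan, and Wu [3] follow it for rank truncation and state a closely related theorem with different constants. These two papers and [1] are the closest earlier work.

Direct analyses are known in other settings. Hardt and Price [4] control a noisy power step through the tangent of the angle to the target, and our Lemma A.1 starts from their tangent estimate. Chandra, Wang, and Zhang [5] and Hajłasz, Musco, Weare, and Webber [6] analyze entrywise truncation for an unperturbed matrix with a compressible leading eigenvector. Projected power methods for other constraint sets are studied in [7], [8]. None of these results supplies the rank-restricted guarantee considered here.

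The counting step in our Lemma A.2 is a weighted version of the comparison between retained and discarded coordinates used by Shen and Li [9]. Related inequalities for singular value thresholding appear in Liu and Barber [10]. Projecting onto the joint support or column space of an iterate and the target is a familiar device [2], [11]. So is polarization of a restricted quadratic form [12].

**TABLE I: Ingredients of the two proofs.**

| Task | Proof in [1] | This paper |
|---|---|---|
| Noise | Weyl's inequality and eigenvector perturbation | Polarization |
| Power step | Contraction toward an auxiliary eigenvector, then transfer | One tangent-line bound |
| Truncation | Von Neumann's inequality and a cited vector lemma | A weighted count and Cauchy–Schwarz |
| Iteration | Nested case analysis | One induction |

### C. Main Contributions

1) We give a self-contained proof of [1, Theorem III.2] with its original contraction factor, error level, and initialization condition.

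2) We prove a truncation inequality directly for matrices, in a form that also accounts for normalization.

3) With no further work, the proof allows repeated eigenvalues, arbitrary tie-breaking in the SVD, and truncation at the exact rank $r^*$.

### D. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. A *unit* matrix has Frobenius norm one. Singular values $\sigma_i$ are listed in nonincreasing order and are zero beyond the rank.

A symmetric $d_1d_2\times d_1d_2$ matrix $\mathbf E$ acts on $\mathbb R^{d_1\times d_2}$ by $\operatorname{vec}(\mathbf E[\mathbf Z])=\mathbf E\operatorname{vec}(\mathbf Z)$. Its rank-restricted norm is

$$\rho(\mathbf E,r)=\max\{|\langle \mathbf Z,\mathbf E[\mathbf Z]\rangle| : \|\mathbf Z\|=1,\ \operatorname{rank}(\mathbf Z)\le r\}. \tag{I.2}$$

## II. Models and Algorithms

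### A. Eigenvector Estimator for AMPR

Let $T(\mathbf X)$ be the second-order score of the design. For standard Gaussian entries, it equals $\operatorname{vec}(\mathbf X)\operatorname{vec}(\mathbf X)^\top-\mathbf I$. Under the conditions of [1], Stein's identity makes $\mathbf A^*=\mathbb E[yT(\mathbf X)]$ a positive multiple of $\operatorname{vec}(\mathbf M^*)\operatorname{vec}(\mathbf M^*)^\top$. The algorithm uses the sample mean $\mathbf A=n^{-1}\sum_i y_iT(\mathbf X_i)$.

The convergence theorem is deterministic and more general. Let $\mathbf A=\mathbf A^*+\mathbf E$, where $\mathbf A^*$ and $\mathbf E$ are symmetric. Let $\mathbf M^*$ be a unit matrix of rank $r^*$ with

$$\mathbf A^*[\mathbf M^*]=\lambda\mathbf M^*,\qquad \lambda=\lambda_{\max}(\mathbf A^*).$$

The spectral gap, written $\delta\lambda$ in [1], is

$$\Delta=\lambda-\max_{j>1}|\lambda_j(\mathbf A^*)|.$$

### B. Spectrum Truncation Power Iteration

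**Definition II.1.** An *$r_0$-truncation* $\mathcal T_{r_0}(\mathbf Y)$ is the sum of the terms with $i\le r_0$ in any SVD $\mathbf Y=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$.

As in [1, Section II-B], STPower produces unit matrices $\mathbf M^{(0)},\mathbf M^{(1)},\ldots$ of rank at most $r_0$, related by

$$\mathbf M^{(t+1)}=\frac{\mathcal T_{r_0}(\mathbf A[\mathbf M^{(t)}])}{\|\mathcal T_{r_0}(\mathbf A[\mathbf M^{(t)}])\|}. \tag{II.1}$$

Algorithm 1 of [1] also normalizes before truncating, which gives the same iterates.

## III. Theoretical Guarantees

### A. Convergence Guarantees

**Theorem III.1.** Let $r_0\ge r^*$ and $r=2r_0+r^*$, and suppose that $\rho:=\rho(\mathbf E,r)<\Delta/2$. Put

$$\delta=\frac{\sqrt2\,\rho}{\sqrt{\rho^2+(\Delta-2\rho)^2}},\qquad \gamma=\frac{\lambda-\Delta+\rho}{\lambda-\rho}<1. \tag{III.1}$$

Let $\mathbf M^{(0)}$ be a unit matrix of rank at most $r_0$ with $|\langle\mathbf M^{(0)},\mathbf M^*\rangle|\ge\delta+\omega$, where $\omega\in(0,1)$ satisfies

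$$\beta:=\sqrt{\left(1+\frac{2\sqrt{r^*}}{\sqrt{r_0-r^*}}\right)\left(1-\frac{(1-\gamma^2)\,\omega(1+\omega)}{2}\right)}<1. \tag{III.2}$$

Choose the sign of $\mathbf M^*$ so that $\langle\mathbf M^{(0)},\mathbf M^*\rangle>0$. Then either $\|\mathbf M^{(0)}-\mathbf M^*\|<2\delta/(1-\beta)$, or all iterates are well defined and

$$\|\mathbf M^{(t)}-\mathbf M^*\|\le\beta^t\|\mathbf M^{(0)}-\mathbf M^*\|+\frac{2\delta}{1-\beta}\qquad\text{for all }t\ge0. \tag{III.3}$$

*Proof:* The proof is in Appendix A. ∎

This is [1, Theorem III.2] without the assumption that $\mathbf A$ has non-degenerate eigenvalues. In [1], each error is measured up to sign, as specified before Lemma A.5 there. Our statement implies that version and shows that one sign works for all $t$.

**Remark III.2.** The proof uses $\beta$ only through $\kappa q\le\beta<1$, where

$$\eta=\sqrt{\frac{r^*}{r_0}},\qquad \kappa=\sqrt{1+2\eta\sqrt{1+\eta^2}},\qquad q=1-\frac{(1-\gamma)\,\omega(1+\omega)}2. \tag{III.4}$$

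The theorem therefore also holds with $\kappa q$ in place of $\beta$. Since $\eta\le1$, we have $1\le\kappa<2$. Thus $(1-\gamma)\omega(1+\omega)\ge1$ gives a contraction even when $r_0=r^*$, where the expression in (III.2) is infinite.

**Remark III.3.** The rank bound on $\mathbf M^{(0)}$ belongs to the description of the algorithm in [1] and is not repeated in the theorem there. The theorem is false without it, as Appendix B shows.

### B. Sample Complexity

For completeness, we record a bound on $\rho$ that turns Theorem III.1 into a statistical guarantee. It follows from a standard covering argument and plays no part in the proof of that theorem.

**Proposition III.4.** Let $\mathbf A$ be the mean of $n$ independent copies of $\mathbf S=yT(\mathbf X)$, and let $\mathbf A^*=\mathbb E\mathbf S$. Suppose that $\mathbb E\exp(|\langle\mathbf Z,\mathbf S[\mathbf Z']\rangle|/(2K))\le2$ for all unit $\mathbf Z,\mathbf Z'$. For every $k\ge r(d_1+d_2)$, with probability at least $1-2e^{-k}$,

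$$\rho(\mathbf A-\mathbf A^*,r)\le CK\left(\sqrt{k/n}+k/n\right),$$

where $C$ is an absolute constant.

*Proof:* The proof is in Appendix C. ∎

The hypothesis holds if $\|yT(\mathbf X)\|_{\rm op}\le K$ almost surely, which is how we read the singular value condition in [1, Assumption III.4]. For fixed $K$ and $n\gtrsim r(d_1+d_2)$, the proposition gives the rate of [1, Theorem III.6] without its logarithmic factor.

## IV. Concluding Remark

One STPower step can be analyzed within the sum of the column spaces of the next iterate and the target. On that space, the rank-restricted perturbation becomes an additive error of norm at most $\rho$. Linear convergence then follows from one inequality for the power step and one for truncation, with no information about the spectrum of the noisy operator.

## Appendix

### A. Proof of Theorem III.1

The first lemma treats the power step.

**Lemma A.1.** Let $\theta\in[0,\pi/2)$, $c=\cos\theta$, $s=\sin\theta$, and $\gamma\in[0,1]$. Suppose that $\mathbf Y=c\mathbf M^*+\mathbf W+\mathbf N$, where

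$$\langle\mathbf W,\mathbf M^*\rangle=0,\qquad \|\mathbf W\|\le\gamma s,\qquad \|\mathbf N\|\le\rho<c.$$

Then $\mathbf Y\ne0$ and

$$\left\|\frac{\mathbf Y}{\|\mathbf Y\|}-\mathbf M^*\right\|\le\left(1-\frac{(1-\gamma)c(1+c)}2\right)2\sin\frac\theta2+\frac{c\rho}{c-\rho}. \tag{A.1}$$

*Proof:* Let $n_1,n_2$ be the norms of the components of $\mathbf N$ parallel and orthogonal to $\mathbf M^*$. Since $\langle\mathbf Y,\mathbf M^*\rangle\ge c-n_1>0$, the angle $\phi$ between $\mathbf Y$ and $\mathbf M^*$ lies in $[0,\pi/2)$. Cauchy–Schwarz gives $sn_1+cn_2\le\rho$, so

$$\tan\phi-\tan\theta\le\frac{\gamma s+n_2}{c-n_1}-\frac sc=\frac{sn_1+cn_2-(1-\gamma)sc}{c(c-n_1)}\le\frac{\rho}{c(c-\rho)}-(1-\gamma)\frac sc.$$

The function $x\mapsto2\sin(\frac12\arctan x)$ is concave on $[0,\infty)$, because its derivative $\cos(\frac12\arctan x)/(1+x^2)$ decreases. Its tangent line at $x=\tan\theta$ gives

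$$2\sin\frac\phi2\le2\sin\frac\theta2+c^2\cos\frac\theta2\,(\tan\phi-\tan\theta)\le2\sin\frac\theta2-(1-\gamma)cs\cos\frac\theta2+\frac{c\rho}{c-\rho}.$$

The left side equals the left side of (A.1), and $s\cos\frac\theta2=(1+c)\sin\frac\theta2$. ∎

The second lemma treats truncation, with $\eta$ and $\kappa$ as in (III.4).

**Lemma A.2.** If $\mathbf H$ is an $r_0$-truncation of a unit matrix $\mathbf Y$ and $r_0\ge r^*$, then

$$2-2\langle\mathbf H,\mathbf M^*\rangle\le\kappa^2\|\mathbf Y-\mathbf M^*\|^2. \tag{A.2}$$

*Proof:* Let $\mathbf P$ be the orthogonal projector onto the column space of $\mathbf M^*$. Put

$$\mathbf R=\mathbf Y-\mathbf H,\qquad a=\|\mathbf M^*-\mathbf P\mathbf Y\|,\qquad b=\|(\mathbf I-\mathbf P)\mathbf Y\|,$$

so that $a^2+b^2=\|\mathbf Y-\mathbf M^*\|^2$.

We claim that $\|\mathbf P\mathbf R\|\le\eta b$, and may assume $\mathbf R\ne0$. In the SVD defining $\mathbf H$, the weights $w_i=\|\mathbf P\mathbf u_i\|^2$ lie in $[0,1]$ and sum to at most $\operatorname{tr}\mathbf P=r^*$. With $m=\sum_{i\le r_0}w_i$, the claim follows from

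$$\|\mathbf P\mathbf R\|^2=\sum_{i>r_0}\sigma_i^2w_i\le\sigma_{r_0}^2(r^*-m)\le\eta^2\sigma_{r_0}^2(r_0-m)\le\eta^2\sum_{i\le r_0}\sigma_i^2(1-w_i)\le\eta^2b^2.$$

Since $\mathbf R\mathbf H^\top=0$, we have $\langle\mathbf P\mathbf R,\mathbf P\mathbf Y\rangle=\|\mathbf P\mathbf R\|^2$. Hence, by Cauchy–Schwarz,

$$\langle\mathbf R,\mathbf M^*\rangle=\langle\mathbf P\mathbf R,\mathbf M^*-\mathbf P\mathbf Y\rangle+\|\mathbf P\mathbf R\|^2\le\eta b(a+\eta b)\le\eta\sqrt{1+\eta^2}\,(a^2+b^2).$$

Substituting this into $2-2\langle\mathbf H,\mathbf M^*\rangle=\|\mathbf Y-\mathbf M^*\|^2+2\langle\mathbf R,\mathbf M^*\rangle$ proves (A.2). ∎

*Proof of Theorem III.1:* Since $\lambda\ge\Delta>0$, we may divide $\mathbf A^*$ and $\mathbf E$ by $\lambda$ and assume $\lambda=1$. This leaves the iterates and $\delta,\gamma,\beta$ unchanged. Write $e_t=\|\mathbf M^{(t)}-\mathbf M^*\|$ and suppose the first alternative fails. With our choice of sign,

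$$\beta e_0+2\delta\le e_0<\sqrt2. \tag{A.3}$$

*1) Constants.* Put $p=\omega(1+\omega)/2\le\omega$. Then $q=1-p+p\gamma$, and convexity gives $q^2\le1-p+p\gamma^2$. Also $\eta^2(1+\eta^2)\le\eta^2/(1-\eta^2)=r^*/(r_0-r^*)$. Therefore

$$1-\omega\le q\le\kappa q\le\beta. \tag{A.4}$$

The denominator of $\delta$ is at most $\Delta-\rho\le1$, so $\delta\ge\sqrt2\rho$. By (A.3) and (A.4), $\omega\ge1-\beta\ge\sqrt2\delta\ge2\rho$. Thus every $c\ge\delta+\omega$ satisfies $c\ge(2+\sqrt2)\rho$, which gives

$$c-\rho\ge\frac c{\sqrt2}>0,\qquad \frac{c\rho}{c-\rho}\le\sqrt2\rho\le\delta. \tag{A.5}$$

*2) Projection.* Suppose that $\mathbf M=\mathbf M^{(t)}$ is defined and $e_t\le e_0$. Let $\theta$ be its angle with $\mathbf M^*$. Then $e_t=2\sin(\theta/2)$ and $c:=\cos\theta\ge\langle\mathbf M^{(0)},\mathbf M^*\rangle\ge\delta+\omega$.

Write $\mathbf A[\mathbf M]=\mathbf H+\mathbf R$, where $\mathbf H$ is the truncation chosen by the algorithm. Let $\boldsymbol\Pi$ be the orthogonal projector onto the sum of the column spaces of $\mathbf H$ and $\mathbf M^*$, and set

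$$\mathbf Y=\boldsymbol\Pi\,\mathbf A[\mathbf M]=\mathbf H+\boldsymbol\Pi\mathbf R.$$

We have $\mathbf H^\top\boldsymbol\Pi\mathbf R=\mathbf H^\top\mathbf R=0$, $\boldsymbol\Pi\mathbf R\mathbf H^\top=0$, and $\|\boldsymbol\Pi\mathbf R\|_{\rm op}\le\|\mathbf R\|_{\rm op}\le\sigma_{r_0}(\mathbf H)$. Concatenating SVDs of $\mathbf H$ and $\boldsymbol\Pi\mathbf R$ shows that $\mathbf H$ is also an $r_0$-truncation of $\mathbf Y$.

Next, $\mathbf Y=c\mathbf M^*+\mathbf W+\mathbf N$ with

$$\mathbf W=\boldsymbol\Pi\,\mathbf A^*[\mathbf M-c\mathbf M^*],\qquad \mathbf N=\boldsymbol\Pi\,\mathbf E[\mathbf M].$$

Both $\mathbf A^*$ and multiplication by $\boldsymbol\Pi$ are self-adjoint and fix $\mathbf M^*$, so they preserve its orthogonal complement. Hence $\langle\mathbf W,\mathbf M^*\rangle=0$ and $\|\mathbf W\|\le(1-\Delta)\sin\theta\le\gamma\sin\theta$.

If $\mathbf N\ne0$, put $\mathbf Z=\mathbf N/\|\mathbf N\|$. Its rank is at most $r_0+r^*$, so $\mathbf Z_\pm=\mathbf Z\pm\mathbf M$ have rank at most $r$. Polarization gives

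$$\|\mathbf N\|=\langle\mathbf Z,\mathbf E[\mathbf M]\rangle=\frac{\langle\mathbf Z_+,\mathbf E[\mathbf Z_+]\rangle-\langle\mathbf Z_-,\mathbf E[\mathbf Z_-]\rangle}4\le\frac\rho4\left(\|\mathbf Z_+\|^2+\|\mathbf Z_-\|^2\right)=\rho.$$

*3) Induction.* Lemma A.1, together with (A.5) and $c\ge\omega$, shows that $\mathbf Y\ne0$ and that $\mathbf Y/\|\mathbf Y\|$ is within $qe_t+\delta$ of $\mathbf M^*$. Apply Lemma A.2 to $\mathbf Y/\|\mathbf Y\|$, and use (A.4), $\kappa<2$, and (A.3):

$$\sqrt{2-\frac{2\langle\mathbf H,\mathbf M^*\rangle}{\|\mathbf Y\|}}\le\kappa(qe_t+\delta)\le\beta e_t+2\delta\le e_0<\sqrt2.$$

In particular $\langle\mathbf H,\mathbf M^*\rangle>0$, so $\mathbf M^{(t+1)}=\mathbf H/\|\mathbf H\|$ is defined. Since $\|\mathbf H\|\le\|\mathbf Y\|$,

$$e_{t+1}=\sqrt{2-\frac{2\langle\mathbf H,\mathbf M^*\rangle}{\|\mathbf H\|}}\le\beta e_t+2\delta\le e_0.$$

By induction this holds for every $t$. Summing the geometric series proves (III.3). ∎

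### B. Proof of Remark III.3

Take $d_1=d_2=\ell+2$, $r^*=1$, $r_0=2$, and $\omega=0.9$. In the standard basis, set

$$\mathbf M^*=\mathbf e_1\mathbf e_1^\top,\qquad \mathbf V=\mathbf e_2\mathbf e_2^\top,\qquad \mathbf W=\ell^{-1/2}\sum_{i\ge3}\mathbf e_i\mathbf e_i^\top,$$

$$\mathbf A^*[\mathbf Z]=\langle\mathbf M^*,\mathbf Z\rangle\mathbf M^*,\qquad \mathbf E[\mathbf Z]=2\langle\mathbf W,\mathbf Z\rangle\mathbf V+2\langle\mathbf V,\mathbf Z\rangle\mathbf W.$$

A unit $\mathbf Z$ of rank at most $5$ has $|\langle\mathbf W,\mathbf Z\rangle|\le\sqrt{5/\ell}$, so $\rho\le4\sqrt{5/\ell}$. As $\ell\to\infty$, we get $\delta,\gamma\to0$ and $\beta^2\to0.435$.

For large $\ell$, the matrix $\mathbf M^{(0)}=(12\mathbf M^*+5\mathbf W)/13$ meets every hypothesis except the rank bound. However, $\mathbf M^{(1)}=(12\mathbf M^*+10\mathbf V)/\sqrt{244}$. Thus $e_1>e_0>0$, with both errors independent of $\ell$, and both alternatives fail for large $\ell$. The failure persists under a small perturbation of $\mathbf E$ that makes the eigenvalues of $\mathbf A$ distinct. ∎

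### C. Proof of Proposition III.4

We cover low-rank matrices through their factors, as in [13], and use two standard facts.

- By volume comparison, the unit ball of an $\ell$-dimensional normed space contains a $1/8$-net with at most $17^\ell$ points.
- Suppose $\mathbb E\exp(|\xi|/(2K))\le2$. By Bernstein's inequality [14, Section 2.8], for every $x>0$ the mean of $n$ independent copies of $\xi$ is within $C'K(\sqrt{x/n}+x/n)$ of $\mathbb E\xi$ with probability at least $1-2e^{-x}$. Here $C'$ is absolute.

Every unit matrix of rank at most $r$ equals $\mathbf L\mathbf R^\top$ for some $\mathbf L\in\mathbb R^{d_1\times r}$ and $\mathbf R\in\mathbb R^{d_2\times r}$ with $\|\mathbf L\|_{\rm op}\le1$ and $\|\mathbf R\|\le1$. Every such product has Frobenius norm at most one. Let $\Phi$ be the maximum of

$$|\langle\mathbf L_1\mathbf R_1^\top,\mathbf E[\mathbf L_2\mathbf R_2^\top]\rangle|$$

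over these four unit balls, so that $\rho(\mathbf E,r)\le\Phi$.

The inner product is linear in each factor. Moving the factors one at a time to $1/8$-nets changes it by at most $4\Phi/8$. Hence $\Phi$ is at most twice the maximum over a fixed set of at most $17^{2k}\le e^{6k}$ quadruples. Bernstein's inequality with $x=7k$ and a union bound finish the proof. ∎
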